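# Can Gauss be repaired? Sharp limits for moment-matched posterior approximations in Bayesian response-adaptive trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian response-adaptive randomisation (BRAR) allocates patients according to the posterior probability that each arm is best. For binary endpoints, the Gaussian approximation (GA) replaces each Beta posterior by a normal law with the same mean and variance. Kaddaj et al. (2024) compared GA numerically with exact calculation. They found errors above 0.1 in single probabilities, little effect on average patient benefit, and less distortion after a longer burn-in.

We determine how far these findings extend. The worst-case error of one GA probability with $k$ arms lies between $1-\Phi(1)^{k-1}$ and $1-\Phi(1)^k$, and equals the former for $k=2$ and $k\ge19$. We then consider untuned, fully sequential trials with uniform priors, no early stopping and fixed response probabilities in $(0,1)$, as the trial size $n$ grows. With a fixed burn-in, GA gives every inferior arm $\Theta(ne^{-\kappa\sqrt{2\log n}})$ patients in expectation, for an explicit $\kappa$. Exact calculation is known to give order $\log n$. No other fixed shape with mean zero and finite variance closes this gap: each has either polynomial loss for some response probabilities, or loss of order at least $\log^2n$ on every inferior arm. The exponential shape attains the optimal constant. Finally, for a unique best arm, we find the threshold $\beta^*$ above which a burn-in of $\beta\log n$ patients per arm restores logarithmic loss under GA, and the exact polynomial exponent below it.

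## 1. Introduction

The design of Thompson (1933) assigns each patient to an arm with the posterior probability that this arm is superior. For binary responses and uniform priors, the expected number of patients it assigns to inferior arms is logarithmic in the trial size. The constant is the best one allowed by the bound of Lai and Robbins (1985), as shown by Kaufmann, Korda and Munos (2012).

In practice the posterior probabilities are often approximated. One of the cheapest methods is the moment-matched Gaussian approximation of Cook (2012). Kaddaj et al. (2024) developed an exact algorithm and used it to benchmark GA in trials with two and three arms. They observed that the largest two-arm error exceeds 0.1 from 113 patients onwards and keeps growing. They also found that GA usually improves mean patient benefit slightly while increasing its variance. Their guidance admits GA for up to seven arms, mainly with a long burn-in or infrequent analyses. Such experiments leave open how large the error can become, whether the effect on patients stays small, and what would repair it if not.

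It is known that approximation can damage Thompson's design. Phan, Abbasi-Yadkori and Domke (2019) construct approximations with small divergence from the posterior but linear regret. A recent preprint (arXiv:2612.39248) shows that certain parametric approximations can stall. The mechanism, an unlucky start on the best arm followed by too little exploration, also appears in Audibert, Munos and Szepesvári (2009), Honda and Takemura (2014) and Fan and Glynn (2021). For perturbations whose scale depends only on the number of observations, Kim and Tewari (2019) prove polylogarithmic upper bounds governed by the tail of the perturbation. To our knowledge, neither the sharp rates for GA nor a lower bound covering all moment-matched shapes has been obtained before.

We make four contributions:

1. We bound the worst-case error of a single GA probability. For two arms it is exactly $1-\Phi(1)\approx0.1587$, and it tends to one as arms are added.
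2. We find, up to constant factors, the mean and variance of the number of patients that GA assigns to each inferior arm. The mean is $n^{1-o(1)}$.
3. We show that replacing the normal law by another fixed shape, or inflating its variance, can at best reduce this to order $\log^2n$ for all response probabilities. We identify the optimal constant and a shape that attains it.
4. We find the critical length of a logarithmic burn-in for GA when the best arm is unique.

The last three results are asymptotic. They concern untuned, fully sequential trials with uniform priors and no early stopping.

Section 2 fixes the model and Section 3 states the results. Section 4 evaluates the constants for the trial re-analysed by Kaddaj et al., and Section 5 discusses consequences and limitations. All proofs are in Appendix A.

## 2. Methods

### 2.1. Introductory notation

A trial has $n$ patients and $k\ge2$ arms, labelled $0,\dots,k-1$, with response probabilities $\boldsymbol p\in(0,1)^k$. Put $p^*=\max_jp_j$ and $\Delta_j=p^*-p_j$. Arm $j$ is *inferior* if $\Delta_j>0$. The trial starts with a *burn-in* of $B\ge0$ patients per arm. Each later allocation is a *round*, and its response is observed before the next round.

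We generate an infinite sequence of independent Bernoulli$(p_j)$ responses for each arm in advance. Let $s_{j,m}$ be the number of successes among the first $m$ responses of arm $j$. Under a uniform prior, the posterior mean and variance after these responses are

$$\mu_{j,m}=\frac{s_{j,m}+1}{m+2},\qquad \sigma_{j,m}^2=\frac{\mu_{j,m}(1-\mu_{j,m})}{m+3}.$$

In particular, $\sigma_{j,m}\le1/(2\sqrt m)$.

We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and

$$\mathrm{kl}(u,p)=u\log\frac up+(1-u)\log\frac{1-u}{1-p}.$$

In asymptotic statements, $k$ and $\boldsymbol p$ are fixed. The positive constants $c$ and $C$ may change from line to line and never depend on $n$ or $m$.

### 2.2. Approximating randomisation probabilities

For a vector $\boldsymbol x$ of $2k$ positive integers, let $X_j\sim\mathrm{Beta}(x_{2j},x_{2j+1})$ be independent. Let $\tilde X_j$ be independent normal variables with the same means and variances. Following Kaddaj et al., write

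$$P(\boldsymbol x;\{j\})=\mathbb P\Big(X_j>\max_{i\ne j}X_i\Big),\qquad P^{\rm GA}(\boldsymbol x;\{j\})=\mathbb P\Big(\tilde X_j>\max_{i\ne j}\tilde X_i\Big).$$

Simple BRAR (S-BRAR) randomises with the first set of probabilities.

A *shape* is a random variable $Z$ with a continuous distribution function, mean zero and finite variance. It defines the following design. In each round, an arm $j$ that has treated $m$ patients receives the *score* $\mu_{j,m}+\sigma_{j,m}Z_j$, where the $Z_j$ are fresh independent copies of $Z$. The arm with the highest score *wins* the round and receives the patient.

For standard normal $Z$, the allocation probabilities are exactly $P^{\rm GA}$. Other shapes of unit variance give other moment-matched approximations. We allow any finite variance, so that variance inflation is also covered.

### 2.3. Operating characteristics

Let $N_{n,j}$ be the number of patients assigned to arm $j$, and call $L_n=\sum_{j:\Delta_j>0}N_{n,j}$ the *loss*. When the best arm is unique, the patient-benefit measures EPASA and VPASA of Kaddaj et al. are $n-\mathbb EL_n$ and $\operatorname{Var}L_n$.

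Our benchmark is exact S-BRAR without burn-in. For a unique best arm and each inferior arm $j$, it satisfies

$$\mathbb EN_{n,j}\sim\frac{\log n}{\mathrm{kl}(p_j,p^*)}\tag{1}$$

(Lai and Robbins, 1985; Kaufmann et al., 2012). We use (1) only for comparison.

## 3. Investigation of moment-matched S-BRAR

### 3.1. Assessing the error in a single posterior probability

**Theorem 3.1.** *Let $\mathcal E_k=\sup_{\boldsymbol x,j}|P^{\rm GA}(\boldsymbol x;\{j\})-P(\boldsymbol x;\{j\})|$. For every $k\ge2$,*

$$1-\Phi(1)^{k-1}\le\mathcal E_k\le1-\Phi(1)^k.$$

*The left inequality is an equality for $k=2$ and for $k\ge19$.*

Appendix A.1 contains the proof. The growing two-arm errors observed by Kaddaj et al. therefore have supremum $0.1586\ldots$. With three arms the worst case is at least $0.292$, and with seven it is at least $0.645$. The examples have arbitrarily many patients on every arm, so a minimum sample size alone does not improve the guarantee.

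The upper bounds rest on a sharp inequality for log-concave laws. It is in the tradition of Grünbaum (1960) and Barlow and Marshall (1964), and is proved in Appendix A.2.

**Lemma 3.2.** *If $X$ has a log-concave density, mean 0 and variance 1, then*

$$\sup_t|\mathbb P(X\le t)-\Phi(t)|\le1-\Phi(1).$$

*Equality holds for the centred exponential law.*

An exponential law has no mass more than one standard deviation below its mean, whereas the matching normal law puts mass $1-\Phi(1)$ there. Up to reflection and scaling, the posterior of an arm with only successes or only failures approaches this case.

### 3.2. Assessing patient benefit in the full trial

#### 3.2.1. The Gaussian approximation

**Theorem 3.3.** *Use GA with a fixed burn-in $B\ge0$. For an inferior arm $j$, put*

$$\kappa_j=\frac1{p_j}\sum_{i:\,p_i>p_j}\log\frac1{1-p_i},\qquad \rho_{n,j}=e^{-\kappa_j\sqrt{2\log n}}.$$

*As $n\to\infty$,*

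$$\mathbb EN_{n,j}=\Theta(n\rho_{n,j}),\qquad\operatorname{Var}N_{n,j}=\Theta(n^2\rho_{n,j}),$$

*although $N_{n,j}/\log n$ is bounded in probability.*

The proof is in Appendix A.3. Every inferior arm, however poor, thus receives more than $n^{1-\varepsilon}$ patients in expectation for each $\varepsilon>0$ and all large $n$.

To see why, suppose that a better arm opens with $m$ failures. The exact posterior probability that its response rate exceeds $y$ is $(1-y)^{m+1}$. GA replaces this by roughly $e^{-y^2m^2/2}$. About $\sqrt{2\log n}/p_j$ failures therefore shut the arm out in favour of arm $j$ for the whole trial. The probability of such a short run decays more slowly than any power of $n$. The upper bound shows that no other route to failure is more likely by more than a constant factor.

#### 3.2.2. Changing the shape

A heavier tail would let an unlucky arm recover. The next theorem gives the exact price of that protection.

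**Theorem 3.4.** *Fix $k\ge2$ and $B\ge0$. For every shape $Z$, at least one of the following holds.*

*(a) For some $\boldsymbol p\in(0,1)^k$ and $\eta>0$, we have $\mathbb EL_n\ge n^\eta$ for infinitely many $n$.*

*(b) For every $\boldsymbol p\in(0,1)^k$ and every inferior arm $j$,*

$$\liminf_{n\to\infty}\frac{\mathbb EN_{n,j}}{\log^2n}\ge\frac{p_j(1-p_j)}{\Delta_j^2}.\tag{2}$$

*If $Z+1$ is standard exponential, then for every $\boldsymbol p$ and every inferior $j$ the limit in (2) exists and equals the right side.*

Appendix A.4 contains the proof. Avoiding (a) at low response rates forces the upper tail of $Z$ to be at least $e^{-(1+o(1))z}$. The same tail must also serve an inferior arm with $m$ patients, whose mean is only of order $\sqrt m$ standard deviations below $p^*$. That arm keeps receiving patients until $\sqrt m$ is of order $\log n$. The Beta posterior avoids this conflict because its shape changes with the data.

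#### 3.2.3. Lengthening the burn-in

Suppose now that $p_0>p_1\ge\dots\ge p_{k-1}$. For $0<u\le p_1$, define

$$J(u)=\frac{(p_1-u)^2}{2u(1-u)},\qquad D(u)=\mathrm{kl}(u,p_0).$$

The function $J$ decreases from $\infty$ to $0$. Hence for each $\beta>0$ there is a unique $u_\beta\in(0,p_1)$ with $\beta J(u_\beta)=1$.

**Theorem 3.5.** *The equation $J(u)=D(u)$ has a unique root $u^*\in(0,p_1)$. Put $\beta^*=1/D(u^*)$, and use GA.*

*(a) If $0<\beta<\beta^*$ and $B=\lceil\beta\log n\rceil$, then $0<\beta D(u_\beta)<1$ and*

$$\mathbb EL_n=n^{1-\beta D(u_\beta)+o(1)}.$$

*(b) If $\beta>\beta^*$ and $\beta\log n\le B\le n/k$, then $\mathbb EL_n\le(k-1)B+O(\log n)$.*

This is proved in Appendix A.5. Informally, the best arm leaves the burn-in with observed rate $u$ with probability about $e^{-BD(u)}$. It then waits about $e^{BJ(u)}$ rounds for another patient, unless the trial ends first.

Since $D$ is decreasing,

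$$\frac1{-\log(1-p_0)}<\beta^*<\frac1{\mathrm{kl}(p_1,p_0)}.\tag{3}$$

By the left inequality, no single $\beta$ protects against all response probabilities. By the right inequality, the critical burn-in is smaller than the allocation (1) that exact S-BRAR gives the runner-up anyway.

#### 3.2.4. The common argument

The three trial-level theorems follow from one counting lemma. For a shape $Z$, let $G(z)=\mathbb P(Z>z)$. For a level $y$, define

$$z_{j,m}(y)=\frac{y-\mu_{j,m}}{\sigma_{j,m}},\qquad q_{j,m}(y)=G(z_{j,m}(y)),\qquad w_{j,m}(y)=\frac1{q_{j,m}(y)}-1,$$

with $1/0=\infty$. Thus $q_{j,m}(y)$ is the probability that the score of arm $j$ exceeds $y$ after $m$ patients. Also put

$$W_j(y)=\sum_{m\ge B}w_{j,m}(y),\qquad V_j(y)=\sum_{m\ge B}\min\{1,nq_{j,m}(y)\}.$$

Call a round *$y$-low* if all $k$ scores are at most $y$. Write $\mathbb P_*$ and $\mathbb E_*$ for probability and expectation conditional on all the response sequences.

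**Lemma 3.6.** *For every shape, all arms $i,j$ and all $n\ge2$, the following hold.*

*(i) Under $\mathbb P_*$, the expected number of $y$-low rounds begun with exactly $m$ patients on arm $i$ is at most $w_{i,m}(y)$.*

*(ii) Under $\mathbb P_*$, the expected number of rounds won by arm $j$ with a score above $y$ is at most $V_j(y)$. Consequently,*

$$\mathbb E_*N_{n,j}\le B+V_j(y)+\min\Big\{n,\min_iW_i(y)\Big\}.\tag{4}$$

*(iii) Let $y'\le y$, and let $M\ge B$ and $R\ge1$ be integers. Suppose that $q_{i,m}(y)\le1/n$ and $q_{i,m}(y')\le\eta$ for $M\le m<M+R$. Then*

$$\mathbb P_*(N_{n,i}\ge M+R)\le\frac{1+W_j(y')+2\eta W_j(y)}R.\tag{5}$$

*If $y'=y$, the term containing $\eta$ may be omitted.*

Part (i) adapts the comparison argument of Agrawal and Goyal (2017). Part (iii) uses that comparison to prove that an arm stays shut out. Appendix A.6 contains the proof.

## 4. Case study: the ESET response rates

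Kaddaj et al. re-analyse the Established Status Epilepticus Treatment (ESET) trial, with $n=720$, $B=100$ and design alternative $(0.65,0.5,0.5)$. That trial uses tuning, blocks and early stopping, so our theorems do not apply to it directly. Table 1 evaluates our constants at its response rates and in a scenario with rare responses.

**Table 1.** Rounded constants for an inferior arm.

| $\boldsymbol p$ | $1/\mathrm{kl}(p_1,p_0)$ | $\kappa_1$ | $p_1(1-p_1)/\Delta_1^2$ | $u^*$ | $\beta^*$ | $\beta^*\log720$ |
|---|---|---|---|---|---|---|
| $(0.65,0.5,0.5)$ | 21.2 | 2.10 | 11.1 | 0.135 | 1.75 | 12 |
| $(0.10,0.05,0.05)$ | 59.9 | 2.11 | 19.0 | 0.011 | 14.6 | 96 |

These are leading-order quantities, so they are only indicative at a given $n$. At the ESET rates, $n\rho_{n,1}$ is about $0.35$ when $n=720$. It overtakes the right side of (1) only between $n=10^8$ and $n=10^9$. Theorem 3.3 is therefore compatible with the small change in mean benefit that Kaddaj et al. report. It shows that this observation cannot be turned into a guarantee for all trial sizes.

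The ESET burn-in is far above $\beta^*\log n$ at its design alternative. With rare responses, the two quantities are about equal.

## 5. Discussion: the limits of two moments

Matching two moments controls the absolute error of a two-arm probability, but patient benefit depends on its relative error in the tail. Beta posteriors have approximately exponential tails after a run of failures and approximately normal behaviour after many mixed responses. Theorem 3.4 shows that using one shape for both situations costs at least a factor of order $\log n$.

Some limitations remain:

- For $3\le k\le18$, Theorem 3.1 determines $1-\mathcal E_k$ only within a factor $\Phi(1)$.
- The trial-level theorems do not cover tuning, block randomisation, early stopping or testing.
- Theorem 3.4 concerns a fixed shape scaled by the posterior standard deviation. It does not cover shapes that vary with the data. Nor does it cover normal scores of variance $1/(m+1)$, which do not match the posterior variance and have logarithmic regret (Agrawal and Goyal, 2017).

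### 5.1. Guidance

Table 2 collects the rates. They give a patient-benefit reason to prefer exact calculation in very large sequential trials, alongside the inferential reasons found by Kaddaj et al. If GA is used, the burn-in should be judged against the plausible response rates, because by (3) its critical length diverges as responses become rare.

**Table 2.** Expected loss for fixed response probabilities with a unique best arm.

| Method | Burn-in per arm | $\mathbb EL_n$ |
|---|---|---|
| Exact (known) | none | $\Theta(\log n)$ |
| GA | fixed | $\Theta(ne^{-\kappa_1\sqrt{2\log n}})$ |
| GA | $\lceil\beta\log n\rceil$, $0<\beta<\beta^*$ | $n^{1-\beta D(u_\beta)+o(1)}$ |
| GA | $\lceil\beta\log n\rceil$, $\beta>\beta^*$ | $\Theta(\log n)$ |
| Exponential shape | fixed | $\Theta(\log^2n)$ |

## Appendix A. Proofs and auxiliary results

The proofs use Lemmas A.1–A.3, which are stated and proved in Appendix A.7. We also use two standard facts (Prékopa, 1973). Convolutions of log-concave densities are log-concave. A log-concave density has log-concave distribution and survival functions. In A.1 and A.2 we write $\omega=\Phi(1)=0.84134\ldots$.

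### A.1. Proof of Theorem 3.1

Put $r=k-1$. By symmetry it suffices to consider arm 0. Abbreviate its two probabilities to $P$ and $P^{\rm GA}$.

*Lower bound.* Take $X_0\sim\mathrm{Beta}(A,1)$ and $X_j\sim\mathrm{Beta}(a,1)$ for $j\ge1$. As $A\to\infty$, we have $P=A/(A+ra)\to1$, and $\tilde X_0\to1$ in probability. For $j\ge1$, the point 1 lies $\sqrt{1+2/a}$ standard deviations above the mean of $X_j$. Hence $P^{\rm GA}\to\Phi(\sqrt{1+2/a})^r$. Now let $a\to\infty$.

*Upper bound.* Beta densities with parameters at least 1 are log-concave. By Lemma 3.2, the distribution functions $F_j$ and $\tilde F_j$ of $X_j$ and $\tilde X_j$ differ by at most $1-\omega$. For $U$ uniform on $(0,1)$, set

$$X_j=F_j^{-1}(U),\qquad \tilde X_j=\tilde F_j^{-1}\big((U+\omega)\bmod1\big).$$

If $U>1-\omega$, then $F_j(\tilde X_j)\le U$, so $\tilde X_j\le X_j$. Exchanging the roles of the two laws gives a coupling under which $\tilde X_j\ge X_j$ with probability at least $\omega$.

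Use the second coupling for arm 0 and the first for every other arm, independently. All $k$ inequalities hold with probability at least $\omega^k$. When they hold and $X_0$ is largest, $\tilde X_0$ is also largest. Hence $P-P^{\rm GA}\le1-\omega^k$. Reversing the couplings bounds $P^{\rm GA}-P$.

*Equality.* Let $u=\min_{j\ge1}\mathbb P(\tilde X_0>\tilde X_j)$. Lemma 3.2, applied to the standardised difference $X_0-X_j$, gives $P\le\min\{1,u+1-\omega\}$. Increasing functions of one random variable are positively correlated, so $P^{\rm GA}=\mathbb E\prod_{j\ge1}\tilde F_j(\tilde X_0)\ge u^r$. Therefore

$$P-P^{\rm GA}\le\min\{1,u+1-\omega\}-u^r.$$

If $r\omega^{r-1}\le1$, the right side is nondecreasing on $[0,\omega]$ and decreasing on $[\omega,1]$. It is then at most $1-\omega^r$. The same argument applies with the Beta and normal variables exchanged. The condition holds for $r=1$. It also holds for $r\ge18$, because $18\omega^{17}<0.96$ and $r\omega^{r-1}$ decreases for $r\ge6$. ∎

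### A.2. Proof of Lemma 3.2

Let $\bar F(t)=\mathbb P(X>t)$. By reflection, it suffices to prove

$$\bar F(t)\ge\omega-\Phi(t)\quad\text{for all }t.\tag{6}$$

This is trivial for $t\ge1$.

*Case 1: $t=-d\le0$.* Define

$$\Lambda=\max_{0\le x\le1}\Big(x-\frac{\sqrt3}2dx^2\Big)=\begin{cases}1-\sqrt3d/2,&d\le1/\sqrt3,\\ 1/(2\sqrt3d),&d\ge1/\sqrt3.\end{cases}$$

Write $X=h(\xi)$, where $\xi$ is standard exponential and $h$ is the inverse of $-\log\bar F$. The function $h$ is increasing and concave. Let $U=1-e^{-\xi}$, which is uniform. Then

$$\mathbb EX-h(\Lambda)-\sqrt{12}\,d\operatorname{Cov}(X,U)=\int_0^\infty h'(u)g(u)\,du,$$

where $g(u)=e^{-u}-\mathbf 1(u<\Lambda)-\sqrt3d\,e^{-u}(1-e^{-u})$. For $\tau>0$ and $x=1-e^{-\tau}$,

$$\int_0^\tau g(u)\,du=x-\min\{\tau,\Lambda\}-\frac{\sqrt3}2dx^2\le0,$$

by the inequality $x\le\tau$ and the definition of $\Lambda$. Since $h'$ is nonnegative and nonincreasing, it is a mixture of indicators of intervals $(0,\tau)$ with $\tau\le\infty$. Thus $\int h'g\le0$.

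Cauchy–Schwarz gives $\sqrt{12}\operatorname{Cov}(X,U)\le1$. Hence $h(\Lambda)\ge-d$, and so $\bar F(-d)\ge e^{-\Lambda}$.

For $d\le1/\sqrt3$, the tangent line to $e^{-\Lambda}$ at $3/4$ gives

$$e^{-\Lambda}\ge e^{-3/4}\Big(\frac34+\frac{\sqrt3}2d\Big)\ge0.354+0.409d\ge\omega-\frac12+\phi(0)d\ge\omega-\Phi(-d).$$

For larger $d$, both $e^{-\Lambda}$ and $\omega-\Phi(-d)$ increase with $d$. The following endpoint values therefore finish the case.

| Range of $d$ | $[1/\sqrt3,0.7]$ | $[0.7,0.9]$ | $[0.9,1.15]$ | $[1.15,1.5]$ | $[1.5,2]$ | $[2,\infty)$ |
|---|---|---|---|---|---|---|
| $e^{-\Lambda}$ is at least | 0.606 | 0.662 | 0.725 | 0.777 | 0.824 | 0.865 |
| $\omega-\Phi(-d)$ is at most | 0.600 | 0.658 | 0.717 | 0.775 | 0.819 | 0.842 |

*Case 2: $0\le t<1$.* We first derive a constraint that holds whenever $s=\bar F(t)\le0.2$. Put $A_+=\mathbb E(X-t)_+$ and $A_-=\mathbb E(t-X)_+$, so that $t=A_--A_+$.

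Log-concavity gives $s\bar F(t+x+x')\le\bar F(t+x)\bar F(t+x')$ for $x,x'\ge0$. Integrating over $x$ and $x'$, and treating the lower tail in the same way, we get

$$s\,\mathbb E(X-t)_+^2\le2A_+^2,\qquad(1-s)\,\mathbb E(t-X)_+^2\le2A_-^2.$$

If $s=0$, the second inequality reads $1+t^2\le2t^2$, which is false. So $s>0$.

A tangent to $\log\bar F$ at $t$ gives $b>0$ such that $\bar F(t+x)\le se^{-bx}$ for all real $x$. Hence $A_+\le s/b$ and

$$A_-\ge\int_0^\infty(1-se^{bx})_+\,dx=\frac1{b\lambda},\qquad\text{where }\lambda=\frac1{\log(1/s)-1+s}.$$

It follows that $A_+\le s\lambda A_-$. Here $\lambda$ increases with $s$, and $s\lambda<1/4$. Thus $t\ge(1-s\lambda)A_-$ and $1+t^2\le2A_-^2\{(1-s)^{-1}+s\lambda^2\}$. Dividing gives

$$\frac{2t^2}{1+t^2}\ge\psi(s):=\frac{(1-s\lambda)^2}{(1-s)^{-1}+s\lambda^2}.\tag{7}$$

The function $\psi$ decreases on $(0,0.2]$, and $\psi(0.2)>0.364$. At $t=0.47$ the left side of (7) is below $0.362$. Therefore $\bar F(0.47)>0.2$.

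If $s\le0.1$, then $\lambda<0.72$, and

$$\psi(s)\ge(1-s)(1-s\lambda)^2(1-s\lambda^2)\ge1-s(1+\lambda)^2\ge1-3s.$$

In that event (7) gives $3s\ge(1-t^2)/(1+t^2)\ge1-t$. The middle expression exceeds $0.3$ at $t=0.73$, so $\bar F(0.73)>0.1$. For $0.73\le t<1$ we also obtain

$$\bar F(t)\ge\min\Big\{0.1,\frac{1-t}3\Big\}=\frac{1-t}3\ge\phi(0.73)(1-t)\ge\omega-\Phi(t).$$

It remains to treat $[0,0.73]$. Case 1 gives $\bar F(0)\ge e^{-1}$. Interpolating our three bounds by log-concavity yields

$$\bar F(t)\ge e^{-1-1.3t}\ \text{ on }[0,0.47],\qquad\bar F(t)\ge e^{-0.35-2.7t}\ \text{ on }[0.47,0.73].$$

Since $e^{-at}\ge ae^{1-a}(1-t)$ for $a>0$, both right sides are at least $0.347(1-t)$. Concavity of $\Phi$ on $[0,1]$ gives $\omega-\Phi(t)\le0.342(1-t)$. This proves (6).

For the centred exponential law, the bound in the lemma is attained at $t=-1$. ∎

### A.3. Proof of Theorem 3.3

Write $I=\{i:p_i>p_j\}$, $\ell=\sqrt{2\log n}$, $\kappa=\kappa_j$ and $\rho=\rho_{n,j}$. Then $\rho=\prod_{i\in I}(1-p_i)^{\ell/p_j}$. Throughout, $n$ is large.

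*Upper bound.* Take $y=p_j+1/\log n$ and $x=\ell-\kappa-1$, so that $x/y=\ell/p_j+O(1)$. For $i\in I$, let $\mathcal B_i$ be the event that

- $z_{i,m}(y)>x$ for some $m$, or
- $\mu_{i,m}<(p_i+p_j)/2$ for some $m\ge\log n$.

These events are independent. Lemmas A.2 and A.1(a) give

$$\mathbb P(\mathcal B_i)\le C(1-p_i)^{x/y}+Cn^{-c}\le C(1-p_i)^{\ell/p_j}.$$

Outside $\mathcal B_i$, Lemma A.1(c) bounds each term of $W_i(y)$ with $m<\log n$ by $C\ell e^{x^2/2}$. It bounds each later term by $e^{-cm}$. Thus

$$W_i(y)\le C\ell^3ne^{-(\kappa+1)\ell}+C\le Cn\rho.$$

Also, $\mathbb EV_j(y)=O(\log^3n)$ by Lemma A.1(c). From (4),

$$\mathbb EN_{n,j}\le B+O(\log^3n)+Cn\rho+n\prod_{i\in I}\mathbb P(\mathcal B_i)=O(n\rho).$$

*Lower bound.* Now take $y=p_j-1/\log n$, $y'=p_j/2$ and $M=\lceil(\ell+1)/y\rceil=\ell/p_j+O(1)$.

We first show that $W_j(y)\le n^{o(1)}$ almost surely. By Lemma A.1(a), there is a finite random $A$ such that $z_{j,m}(y)\le z_{j,m}(p_j)\le A(m+1)^{1/10}$ for all $m$. The terms with $m<\log^3n$ therefore total at most $\exp\{O((\log n)^{3/5})\}$. For $m\ge\log^3n$ and large $n$, we have $\mu_{j,m}-y\ge1/(2\log n)$, so $z_{j,m}(y)\le-\sqrt m/\log n$. These terms total $O(\log^2n)$.

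For each arm $l$ with $p_l<p_j$, put $y_l=(p_l+p_j)/2$. Let $\mathcal G$ be the event that

$$W_j(y')\le K,\qquad W_j(y)\le n^{1/5},\qquad B+V_l(y_l)+W_j(y_l)\le\frac n{16k}\ \text{ for all such }l.$$

By the preceding paragraph and Lemma A.1(b), we can fix an integer $K$ such that $\mathbb P(\mathcal G)\ge1/2$ for all large $n$.

Put $R=4k(K+3)$. Let $\mathcal A$ be the event that the first $M+R$ responses on every arm in $I$ are failures. It is independent of $\mathcal G$, and $\mathbb P(\mathcal A)\ge c\rho$.

On $\mathcal A$, Lemma A.1(d) gives $z_{i,m}(y)\ge\ell$ and $z_{i,m}(y')\ge(\ell-1)/2$ for $i\in I$ and $M\le m<M+R$. Hence $q_{i,m}(y)\le1/n$ and $q_{i,m}(y')\le n^{-1/5}$. On $\mathcal A\cap\mathcal G$, each of the following events therefore has $\mathbb P_*$-probability at most $1/4$:

- some arm in $I$ receives at least $M+R$ patients, by (5);
- the arms worse than $j$ receive more than $n/4$ patients in total, by (4) and Markov's inequality.

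If neither occurs, the arms with response probability $p_j$ receive at least $n/2$ patients between them. These arms are exchangeable, so

$$\mathbb P\big(N_{n,j}\ge n/(2k)\big)\ge c\rho.$$

This gives $\mathbb EN_{n,j}\ge cn\rho$ and $\mathbb EN_{n,j}^2\ge cn^2\rho$.

*Remaining claims.* We have $\mathbb EN_{n,j}^2\le n\mathbb EN_{n,j}=O(n^2\rho)$ and $(\mathbb EN_{n,j})^2=o(n^2\rho)$. The variance estimate follows.

Finally, apply (4) at a fixed level $y\in(p_j,p^*)$. For a best arm $i$, the sum $W_i(y)$ is almost surely finite and does not depend on $n$. Also $\mathbb EV_j(y)=O(\log n)$. Markov's inequality now shows that $N_{n,j}/\log n$ is bounded in probability. ∎

### A.4. Proof of Theorem 3.4

*Light tails give (a).* Suppose that, for some $\lambda>1$, we have $G(x)\le e^{-\lambda x}$ for arbitrarily large $x$. Choose

$$0<y<p_1=\dots=p_{k-1}<p_0<\tfrac12\quad\text{with}\quad\gamma:=\frac{-\log(1-p_0)}{\lambda y}<1.$$

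This is possible with $p_0$ small and $y/p_0$ close to 1.

The random walk $s_{1,m}-ym$ has positive drift, so it stays nonnegative with positive probability. On that event, $\mu_{1,m}>y$ and $q_{1,m}(y)\ge G(0)>0$ for all $m$. By Lemma A.1(b), there is an integer $K$ with $\mathbb P(W_1(y)\le K)>0$. Put $R=2(K+1)$.

For a large $x$ as above, let $n=\lfloor e^{\lambda x}\rfloor$ and $M=\lceil(x+1)/y\rceil$. If the first $M+R$ responses on arm 0 are failures, Lemma A.1(d) gives $q_{0,m}(y)\le G(x)\le1/n$ for $M\le m<M+R$. If also $W_1(y)\le K$, then (5) with $y'=y$ gives $\mathbb P_*(N_{n,0}<M+R)\ge1/2$. By independence of the two response sequences,

$$\mathbb EL_n\ge c(1-p_0)^{M+R}(n-M-R)\ge cn^{1-\gamma}.$$

So (a) holds.

*Heavy tails give (b).* Otherwise, for every $\lambda>1$, we have $G(x)>e^{-\lambda x}$ for all large $x$. Fix $\boldsymbol p$, an inferior arm $j$ and a level $y>p^*$. Put $a=(y-p_j)/\sqrt{p_j(1-p_j)}$. Take $0<\delta<a^{-2}$ and $M=\lceil\delta\log^2n\rceil$, and choose $\lambda>1$ with $\lambda a\sqrt\delta<1$.

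By Lemma A.1(a), almost surely $\max_{m<M}z_{j,m}(y)\le(a\sqrt\delta+o(1))\log n$. Therefore

$$\sum_{m<M}w_{j,m}(y)\le Mn^{\lambda a\sqrt\delta+o(1)}=o(n).$$

If $N_{n,j}<M$, every round is begun with fewer than $M$ patients on arm $j$. Each round is also either $y$-low or won with a score above $y$. Lemma 3.6(i)–(ii) and Lemma A.1(b) give

$$(n-kB)\,\mathbb P_*(N_{n,j}<M)\le\sum_{m<M}w_{j,m}(y)+\sum_iV_i(y)=o(n)$$

almost surely. By bounded convergence, $\mathbb P(N_{n,j}\ge M)\to1$. Letting $\delta\uparrow a^{-2}$ and then $y\downarrow p^*$ proves (2).

*The exponential shape.* Here $G(z)=\min\{1,e^{-1-z}\}$, so the previous step gives (2). For the matching upper bound, fix $y\in(p_j,p^*)$ and a best arm $i$. With $z=z_{i,m}(y)$, we have $w_{i,m}(y)\le e^{1+z}\mathbf 1(z>-1)$. Hence

$$\mathbb EW_i(y)\le e\sum_m\mathbb P(z_{i,m}(y)>-1)+e\int_0^\infty e^x\sum_m\mathbb P(z_{i,m}(y)>x)\,dx.$$

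The first sum is finite by Lemma A.1(a), since its $m$th event implies $\mu_{i,m}<y+1/(2\sqrt m)$. The integral is finite by Lemma A.2, because $-\log(1-p^*)>p^*>y$.

Now fix $0<a'<(y-p_j)/\sqrt{p_j(1-p_j)}$. Lemma A.1(a) gives $\mathbb P(z_{j,m}(y)<a'\sqrt m)\le Ce^{-cm}$. Thus

$$\mathbb EV_j(y)\le C+\sum_m\min\{1,ne^{-a'\sqrt m}\}=\frac{\log^2n}{a'^2}+O(\log n).$$

Insert both estimates in (4). Then let $a'$ increase to its upper limit and let $y\uparrow p^*$. ∎

### A.5. Proof of Theorem 3.5

Lemma A.3 with $\alpha=1$ gives the unique root $u^*$. Write $J_y(v)=(y-v)_+^2/\{2v(1-v)\}$. If $\mu_{0,m}=v\le y$, then $z_{0,m}(y)^2/2=(m+3)J_y(v)$.

*A general upper bound.* Suppose that $B\ge\beta\log n$. Let $u\in(0,p_1)$ and $\alpha\in(0,1]$ satisfy $\alpha J<D$ on $[u,p_1]$. We claim that

$$\mathbb EL_n\le(k-1)B+O\big(\log n+n^{1-\beta D(u)}+n^{1-\alpha}\big).\tag{8}$$

Extend $D(v)=\mathrm{kl}(v,p_0)$ to $(0,p_0]$. By compactness, there are $y\in(p_1,p_0)$ and $c>0$ with $\alpha J_y\le D-c$ on $[u,y]$. By (4) and Lemma A.1(c), it suffices to bound $\mathbb E\min\{n,W_0(y)\}$.

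The event $\mu_{0,m}\le v$ implies $s_{0,m}\le vm+1$. Since $D$ is Lipschitz on $[u,p_0]$, Chernoff's bound gives

$$\mathbb P(\mu_{0,m}\le v)\le Ce^{-mD(v)}\quad\text{uniformly for }v\in[u,y].$$

There are three contributions.

1. The event that $\mu_{0,m}<u$ for some $m\ge B$ has probability $O(n^{-\beta D(u)})$. It contributes $O(n^{1-\beta D(u)})$.
2. If $\mu_{0,m}=v\in[u,y]$, then $w_{0,m}(y)\le C(m+1)e^{mJ_y(v)}$. Use $\min\{n,w\}\le n^{1-\alpha}w^\alpha$ and sum over the at most $m+1$ possible values of $v$. These terms contribute at most $Cn^{1-\alpha}\sum_m(m+1)^2e^{-cm}=O(n^{1-\alpha})$.
3. If $\mu_{0,m}>y$, then $w_{0,m}(y)\le e^{-2m(\mu_{0,m}-y)^2}$. By Lemma A.1(a), these terms contribute $O(1)$.

This proves (8).

*Part (b).* Choose $u>u^*$ close enough to $u^*$ that $\beta D(u)>1$. By Lemma A.3, we may apply (8) with $\alpha=1$.

*Part (a), upper bound.* Since $\beta<\beta^*=1/J(u^*)$, we have $u_\beta<u^*$. Hence

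$$\alpha_\beta:=\beta D(u_\beta)=D(u_\beta)/J(u_\beta)\in(0,1).$$

The point $u_\beta$ is the zero of $\alpha_\beta J-D$. By Lemma A.3, $\alpha J<D$ on $[u_\beta,p_1]$ whenever $0<\alpha<\alpha_\beta$. Apply (8) with $u=u_\beta$, and let $\alpha\uparrow\alpha_\beta$.

*Part (a), lower bound.* Fix $u\in(0,u_\beta)$, and choose $y\in(u,p_1)$ with $\beta J_y(u)>1$. By Lemma A.1(b), there is an integer $K$ such that $\sum_{m\ge0}w_{1,m}(y)\le K$ with probability at least $1/2$. Put $R=2(K+1)$.

The event $s_{0,B}=\lfloor uB\rfloor$ is independent of arm 1. By Stirling's formula, it has probability $n^{-\beta D(u)+o(1)}$. On this event, for $B\le m<B+R$, we have $\mu_{0,m}=u+o(1)$. Therefore $q_{0,m}(y)\le n^{-\beta J_y(u)+o(1)}\le1/n$ for large $n$.

When both events occur, (5) with $y'=y$ gives $\mathbb P_*(N_{n,0}<B+R)\ge1/2$. Thus $\mathbb EL_n\ge n^{1-\beta D(u)+o(1)}$. Let $u\uparrow u_\beta$. ∎

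### A.6. Proof of Lemma 3.6

Condition on the response sequences throughout.

(i) Consider a round begun with $m$ patients on arm $i$, and write $q=q_{i,m}(y)$. We may assume $q>0$. Given the past, let $\pi$ be the probability that all other scores are at most $y$. The round is $y$-low with probability $\pi(1-q)$. With probability $\pi q$, arm $i$ alone scores above $y$. The latter event increases the count of arm $i$, so it occurs at most once at count $m$. Summing over rounds gives the bound $(1-q)/q$.

(ii) Arm $j$ wins at most one round at count $m$. In each of at most $n$ rounds at this count, its score exceeds $y$ with probability $q_{j,m}(y)$. Summing over $m$ gives $V_j(y)$. Every other round won by arm $j$ is $y$-low, so (4) follows from (i).

(iii) If $N_{n,i}\ge M+R$, arm $i$ wins $R$ rounds at counts in $[M,M+R)$. We bound the expected number of such wins according to the winning score.

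- Scores above $y$ contribute at most $n\cdot n^{-1}=1$.
- Scores at most $y'$ win only in $y'$-low rounds. They contribute at most $W_j(y')$.
- A win with a score in $(y',y]$ has conditional probability at most $\pi\eta\le2\eta\pi(1-q)$, in the notation of (i). This is $2\eta$ times the probability of a $y$-low round. Such wins contribute at most $2\eta W_j(y)$, and nothing if $y'=y$.

Markov's inequality gives (5). ∎

### A.7. Additional results

**Lemma A.1.**

*(a) For each $\delta>0$, $\mathbb P(|\mu_{j,m}-p_j|>\delta)\le Ce^{-cm}$. Almost surely, $|\mu_{j,m}-p_j|\le m^{-2/5}$ for all large $m$, and $z_{j,m}(y)/\sqrt m\to(y-p_j)/\sqrt{p_j(1-p_j)}$ for each fixed $y$.*

*(b) Fix a shape, a burn-in $B$ and a level $y$. If $y>p_j$, then $V_j(y)=o(n)$ almost surely. If $y<p_j$, then $W_j(y)<\infty$ almost surely on the event that no $q_{j,m}(y)$ vanishes.*

*(c) For the normal shape and $z=z_{j,m}(y)$,*

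$$w_{j,m}(y)\le\begin{cases}e^{-z^2/2},&z\le0,\\ C(1+z)e^{z^2/2},&z\ge0.\end{cases}$$

*Moreover, $\mathbb EV_j(p_j+\delta)\le C\delta^{-2}\log n$ for $0<\delta\le1$, $n\ge2$ and any $B$. Here $C$ is absolute.*

*(d) If $s_{j,m}=0$ and $ym\ge1$, then $z_{j,m}(y)\ge ym-1$.*

*Proof.* (a) Use $|\mu_{j,m}-s_{j,m}/m|\le1/m$, Hoeffding's inequality and the Borel–Cantelli lemma.

(b) Finite variance implies $\sum_m\mathbb P(|Z|>c\sqrt m)<\infty$ for every $c>0$. If $y>p_j$, part (a) therefore gives $\sum_mq_{j,m}(y)<\infty$. By dominated convergence, $V_j(y)/n=\sum_{m\ge B}\min\{1/n,q_{j,m}(y)\}\to0$. If $y<p_j$, we similarly get $\sum_m(1-q_{j,m}(y))<\infty$, which gives the second claim.

(c) The first two bounds are the usual normal tail estimates applied to $\Phi(z)/\Phi(-z)$. If $\mu_{j,m}\le p_j+\delta/2$, then $z_{j,m}(p_j+\delta)\ge\delta\sqrt m$. For $m\ge4/\delta$, the complementary event has probability at most $e^{-m\delta^2/8}$. Hence

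$$\mathbb EV_j(p_j+\delta)\le1+\frac4\delta+\sum_me^{-m\delta^2/8}+\sum_m\min\{1,ne^{-m\delta^2/2}\}\le C\delta^{-2}\log n.$$

(d) In this case $z_{j,m}(y)=\{y(m+2)-1\}\sqrt{(m+3)/(m+1)}$. ∎

**Lemma A.2.** *Let $0<y_1\le y_2<p_i$. There is a constant $C$ such that, for all $y\in[y_1,y_2]$ and $x\ge0$,*

$$\sum_{m\ge0}\mathbb P(z_{i,m}(y)>x)\le C(1-p_i)^{x/y}.$$

*Proof.* Write $s=s_{i,m}$. Since $y-\mu_{i,m}\le y(1-\mu_{i,m})$,

$$z_{i,m}(y)\le y\sqrt{\frac{(m+1-s)(m+3)}{s+1}}\le\frac{y(m+2)}{\sqrt{s+1}}.$$

So $z_{i,m}(y)>x$ implies both $\mu_{i,m}<y_2$ and $m+2>\sqrt{s+1}\,x/y$.

By Lemma A.1(a), the terms with $m+2>Kx$ total at most $Ce^{-cKx}$. Fix $K$ so large that $e^{-cK}\le(1-p_i)^{1/y_1}$. These terms then satisfy the required bound.

In the remaining terms, $m+2\le Kx$, which forces $s<K^2$. The case $s=0$ contributes at most

$$\sum_{m>x/y-2}(1-p_i)^m\le C(1-p_i)^{x/y}.$$

For $1\le s<K^2$, we have $m>\sqrt2x/y-2$ and $\mathbb P(s_{i,m}=s)\le m^s(1-p_i)^{m-s}$. These cases contribute at most $C(1+x)^{K^2}(1-p_i)^{\sqrt2x/y}\le C(1-p_i)^{x/y}$. ∎

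**Lemma A.3.** *For $0<\alpha\le1$, the function $f=\alpha J-D$ has exactly one zero in $(0,p_1]$. It is positive to the left of this zero and negative to the right.*

*Proof.* From $2J(u)=p_1^2/u+(1-p_1)^2/(1-u)-1$, we obtain

$$u(1-u)f''(u)=\alpha\left\{\frac{p_1^2(1-u)}{u^2}+\frac{(1-p_1)^2u}{(1-u)^2}\right\}-1.$$

The right side is convex, tends to $\infty$ as $u\downarrow0$, and equals $\alpha-1\le0$ at $p_1$. So there is $u_0\in(0,p_1]$ with $f''>0$ on $(0,u_0)$ and $f''\le0$ on $[u_0,p_1]$.

Because $f'(p_1)=-D'(p_1)>0$, the derivative is positive throughout $[u_0,p_1]$. It is strictly increasing on $(0,u_0)$. Since $f(0+)=\infty$, the function $f$ first strictly decreases and then strictly increases. Finally, $f(p_1)=-D(p_1)<0$, which proves the claim. ∎
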